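\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf The critical memory exponent of piecewise count autoregressions with an unknown stochastically ordered distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study count time series whose conditional mean is a parametric contracting function of the whole past, with Lipschitz coefficient $O(k^{-\gamma})$ at lag $k$, $\gamma>1$. The parameter changes at a fixed number of unknown dates. The conditional distribution is only known to lie in a class $\cQ$ of stochastically ordered families. Existing quasi-likelihood theory needs $\gamma>3/2$ for root-$n$ estimation. We show that the worst-case threshold is governed by the metric entropy exponent $s$ of $\cQ$, through
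\[\gamma_c=\frac32-\frac1{2+s}.\]
For $\gamma>\gamma_c$, under smoothness, identifiability and moment conditions, a Poisson quasi-likelihood built on a fitted past gives root-$n$ asymptotically normal estimators of the regimes. If the tails are also sub-Poisson, a logarithmic penalty recovers the breaks. Conversely, for every class of bounded counts with probabilities bounded away from zero and every $1<\gamma<\gamma_c$, there is a mean function for which no estimator is uniformly root-$n$ consistent. If only the ordering and moment bounds are assumed of the distribution, the critical exponent is $7/6$.

\medskip
\noindent{\em Keywords:} Multiple change-points, count time series, infinite memory, Poisson quasi-likelihood, metric entropy, minimax lower bound.

\section{Introduction}
Let $\{Y_t,t\in\Z\}$ take values in $\N_0=\{0,1,\dots\}$ and satisfy
\begin{equation}\label{model}
Y_t\mid\mathcal F_{t-1}\sim P_{\lambda_t},\qquad \lambda_t=f(Y_{t-1},Y_{t-2},\dots;\theta^*),
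\end{equation}
where $\mathcal F_{t-1}$ is the past and $P_\lambda$ has mean $\lambda$. The function $f$ is known. The parameter $\theta^*\in\Theta\subset\R^d$ and the family $P=(P_\lambda)$ are not.

Diop and Kengne \cite{DK} studied a piecewise version of (\ref{model}). There are dates $0=t_0^*<t_1^*<\dots<t^*_{K^*}=n$ and stationary solutions $\{Y_{t,j},t\in\Z\}$ of (\ref{model}), with parameters $(\theta_j^*,P^{(j)})$, such that
\begin{equation}\label{pwc}
Y_t=Y_{t,j}\quad\text{for } t\in T_j^*=\{t^*_{j-1}+1,\dots,t_j^*\},\quad j=1,\dots,K^*.
\end{equation}
Each regime satisfies (\ref{model}) with $\mathcal F_t=\sigma(Y_{u,j},u\le t,j\le K^*)$, as independent regimes do. One observes $Y_1,\dots,Y_n$ and wants to recover $K^*$, the dates and the $\theta_j^*$.

The past of each regime is hidden. If $f$ has Lipschitz coefficient $O(k^{-\gamma})$ at lag $k$, filling in that past arbitrarily can bias the estimators by $n^{1-\gamma}$. Accordingly, the central limit theorem of \cite{DK} requires $\gamma>3/2$, and the conditions of \cite{DK} admit a logarithmic penalty only for $\gamma>2$. We ask how much memory can really be tolerated when $P$ is unknown. The answer has three parts.

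\medskip
(i) \textbf{Estimation below the exponent $3/2$}. The condition $\gamma>3/2$ runs through the quasi-likelihood theory of infinite-memory models. It appears in Robinson and Zaffaroni \cite{RZ}, who trace it to the truncation bias, and in \cite{BW,BKW,DoK}. Ahmad and Francq \cite{AF} need a similar condition for the Poisson quasi-maximum likelihood estimator (PQMLE). Linear structure can be used to avoid it \cite{GR,BT}, while the feasible estimators of \cite{BS,GSS} for long-memory volatility have rates slower than root-$n$.

We allow a general nonlinear $f$, and assume that $P$ belongs to a given class $\cQ$ of families that increase stochastically with $\lambda$. This ordering is a standard route to stationarity \cite{DL,AkF}. We average $f$ over a past drawn from the fitted model, which is refitted each time the sample doubles. If the $\varepsilon$-entropy of $\cQ$ is at most $\varepsilon^{-s+o(1)}$, then, under smoothness, identifiability and moment conditions, the bias drops to $n^{1-\gamma-1/(2+s)+o(1)}$. This gives asymptotic normality for $\gamma>\gamma_c$, with the covariance that the PQMLE would have if the infinite past were observed.

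\medskip
(ii) \textbf{The change-points}. We restart this construction on each candidate segment. With a penalty $n/\log n$, the number of breaks is recovered and the dates are found within $O_P(1)$, for any $\gamma>1$ and enough moments. If $\gamma>\gamma_c$ and the tails are sub-Poisson, a multiple of $\log n$ is enough.

\medskip
(iii) \textbf{A matching impossibility result}. Let $\cQ$ be \emph{any} ordered class of bounded counts whose probabilities are bounded away from zero, with $s>0$. We construct one function $f$ for which no estimator improves uniformly on the exponent in (i). No convexity or product structure of $\cQ$ is needed. So the entropy of the nuisance class alone determines the critical exponent. It equals $1$ for parametric classes, $11/10$ for families with two bounded derivatives in $\lambda$, and $7/6$ when no smoothness is assumed. We know of no earlier result of this kind.

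\medskip
Section 2 gives the assumptions and treats a single regime. Section 3 contains the change-point procedure and the main theorems. Section 4 computes the critical exponent in examples, and Section 5 holds the proofs.

\section{Notations and Poisson QMLE}
\subsection{Notations}
The set $\Theta$ is compact and convex, $\partial$ is differentiation in $\theta$, and $\|g\|_\Theta=\sup_{\theta\in\Theta}\|g(\theta)\|$. Let $\cI$ be a closed interval, bounded or not, with $\min\cI=\underline c>0$.

\medskip
\noindent\textbf{Assumption A$(\gamma)$} ($\gamma>1$). For every $y\in\N_0^\N$ with $\sum_kk^{-\gamma}y_k<\infty$, the map $f(y;\cdot):\Theta\to\cI$ is of class $C^3$. For such $y,y'$ and $i=1,2,3$,
\[\|f(y;\cdot)-f(y';\cdot)\|_\Theta\le\sum_{k\ge1}\alpha_k|y_k-y_k'|,\qquad
\|\partial^if(y;\cdot)-\partial^if(y';\cdot)\|_\Theta\le C\sum_{k\ge1}k^{-\gamma}|y_k-y_k'|,\]
where $0\le\alpha_k\le Ck^{-\gamma}$ and $\bar\alpha=\sum_k\alpha_k<1$.

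\medskip
A \emph{family} is a collection $P=(P_\lambda)_{\lambda\in\cI}$ of laws on $\N_0$ such that $P_\lambda$ has mean $\lambda$. Put
\[G_P(\lambda,y)=P_\lambda((y,\infty)),\qquad W(P_\lambda,Q_\mu)=\sum_{y\ge0}|G_P(\lambda,y)-G_Q(\mu,y)|,\]
so that $W$ is the Wasserstein distance. The family is \emph{ordered} if each $G_P(\cdot,y)$ is nondecreasing. In that case
\begin{equation}\label{iso}
W(P_\lambda,P_\mu)=|\lambda-\mu|.
\end{equation}
The Poisson, binomial and negative binomial families are ordered. For ordered $P$, equation (\ref{model}) with parameter $\theta$ has a unique integrable stationary law $\mu_{\theta,P}$, and it is ergodic (see Section 5.1).

Fix a class $\cQ$ of ordered families. Let $H(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net in $\cQ$ for the distance
\[\operatorname{dist}(P,Q)=\sup_{\lambda\in\cI}\frac{W(P_\lambda,Q_\lambda)}{(1+\lambda)^2}.\]
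Define the entropy exponent, assumed finite, and the critical exponent by
\[s=\limsup_{\varepsilon\to0}\frac{\log(1+H(\varepsilon))}{\log(1/\varepsilon)},\qquad \gamma_c=\frac32-\frac1{2+s}.\]

For $Y\sim\mu_{\theta^*,P}$, write $f_t(\theta)=f(Y_{t-1},Y_{t-2},\dots;\theta)$, $\ell_t(\theta)=Y_t\log f_t(\theta)-f_t(\theta)$ and $L(\theta)=\E\ell_0(\theta)$. Fix $c_0>0$ and $p>\max\{4,1/(2\gamma-2)\}$. Any $p>4$ will do when $\gamma\ge9/8$. Let $\mathcal R$ be the set of pairs $(\theta^*,P)\in\Theta\times\cQ$ such that:
\begin{enumerate}
\item[(\textbf{A1})] $\Theta$ contains the ball of radius $c_0$ around $\theta^*$;
\item[(\textbf{A2})] $\E Y_0^p\le1/c_0$;
\item[(\textbf{A3})] $L(\theta^*)-L(\theta)\ge c_0\|\theta-\theta^*\|^2$ for all $\theta\in\Theta$.
\end{enumerate}
With $w_t=\partial f_t(\theta^*)/\lambda_t$, set
\[J=\E[\lambda_0w_0w_0'],\qquad I=\E[(Y_0-\lambda_0)^2w_0w_0'],\qquad\Sigma=J^{-1}IJ^{-1}.\]
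For a single pair, (\textbf{A3}) holds for some $c_0$ exactly when $\theta^*$ is identifiable and $J$ is invertible.

\subsection{Poisson QMLE with a fitted past}
Cut time into blocks $E_m=\{t:2^m\le t<2^{m+1}\}$, $m\ge0$. A pair $(\vartheta_m,Q^m)\in\Theta\times\cQ$ is computed from the observations that precede $E_m$, the first pair being arbitrary. For $t\in E_m$, put
\[\check f_t(\theta)=\int f(Y_{t-1},\dots,Y_1,x_0,x_{-1},\dots;\theta)\,\mu_{\vartheta_m,Q^m}(dx),\qquad\check\lambda_t=\check f_t(\vartheta_m).\]
The estimator is
\begin{equation}\label{est}
\check\theta_n\in\operatorname*{argmax}_{\theta\in\Theta}\sum_{t=1}^n\check\ell_t(\theta),\qquad\check\ell_t(\theta)=Y_t\log\check f_t(\theta)-\check f_t(\theta).
\end{equation}
For $m\ge1$ and $N=2^m-1$, take $\vartheta_m=\check\theta_N$. For $Q^m$ we use the minimum distance method of Yatracos \cite{Ya}. Let $\mathcal N_m$ be a smallest $N^{-1/(2+s)}$-net in $\cQ$. Let $\mathcal S_m$ be the set of functions $\operatorname{sign}(G_{Q'}-G_{Q''})$ with $Q',Q''\in\mathcal N_m$. Then $Q^m$ minimizes over $\mathcal N_m$
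\begin{equation}\label{md}
\mathcal D_m(Q)=\max_{\sigma\in\mathcal S_m}\Big|\frac1N\sum_{t=1}^N\sum_{y\ge0}\sigma(\check\lambda_t,y)\big(\ind_{Y_t>y}-G_Q(\check\lambda_t,y)\big)\Big|.
\end{equation}
The construction does not use the value of $\gamma$, and $\check f_t$ depends on $Y_1,\dots,Y_{t-1}$ only.

\begin{prop}\label{prop}
Assume \textbf{A}$(\gamma)$ and let $0<\rho<1/(2+s)$. For a sample from $\mu_{\theta^*,P}$, uniformly over $(\theta^*,P)\in\mathcal R$,
\begin{equation}\label{expansion}
\check\theta_n-\theta^*=J^{-1}\frac1n\sum_{t=1}^n(Y_t-\lambda_t)w_t+o_P(n^{-1/2})+O_P(n^{1-\gamma-\rho}).
\end{equation}
If $\gamma>\gamma_c$, then for each pair in $\mathcal R$ we have $\sqrt n(\check\theta_n-\theta^*)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$ and
\begin{equation}\label{l2}
\sum_{t\ge1}\big(\check f_t(\theta^*)-\lambda_t\big)^2<\infty\quad\text{a.s.}
\end{equation}
\end{prop}

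\section{Estimation procedure and main results}
\subsection{Penalized quasi-likelihood estimator}
For a segment $T\subset\{1,\dots,n\}$, let $\check L(T,\theta)$ be the criterion in (\ref{est}) computed from $(Y_t)_{t\in T}$ alone, and $\check\theta(T)$ its maximizer. We keep the notation $\check\ell_t$ for the summands computed from the whole sample. The procedure has three steps.
\begin{enumerate}
\item Minimize $-2\sum_{k=1}^K\check L(T_k,\theta_k)+\kappa_nK$ over $K\le K_{\max}$, the partitions into consecutive segments $T_1,\dots,T_K$, and the $\theta_k\in\Theta$. Call the result $\widehat K_n$, $(\widetilde T_k)$, $(\widetilde\theta_k)$.
\item Let $\widehat t_j$ maximize $v\mapsto\sum_{t\le v}\{\check\ell_t(\widetilde\theta_j)-\check\ell_t(\widetilde\theta_{j+1})\}$ between the midpoints of $\widetilde T_j$ and $\widetilde T_{j+1}$. Put $\widehat t_0=0$ and $\widehat t_{\widehat K_n}=n$.
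\item Put $\widehat T_j=\{t:\widehat t_{j-1}+\log n<t\le\widehat t_j-\log n\}$ and $\widehat\theta_j=\check\theta(\widehat T_j)$.
\end{enumerate}
Quantities left undefined are given arbitrary values.

\subsection{Asymptotic behavior}
\noindent\textbf{Assumption B.} The numbers $K^*\le K_{\max}$ and the pairs $(\theta_j^*,P^{(j)})\in\mathcal R$ are fixed, with $\theta_j^*\ne\theta_{j+1}^*$. The dates are $t_j^*=\lfloor n\tau_j^*\rfloor$ with $0<\tau_1^*<\dots<\tau^*_{K^*-1}<1$.

\medskip
Call $P$ \emph{sub-Poisson} with constant $\phi>0$ if
\begin{equation}\label{subP}
\sum_{y\ge0}z^yP_\lambda(\{y\})\le\exp\{\lambda(z^\phi-1)/\phi\}\quad\text{for all }z>0,\ \lambda\in\cI.
\end{equation}
This holds with $\phi=1$ for the Poisson and binomial families. By convexity it holds for any family carried by $[0,\phi]$.

\begin{thm}\label{th1}
In model (\ref{pwc}), assume \textbf{A}$(\gamma)$, \textbf{B}, $\kappa_n=o(n)$ and one of the following:
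\begin{enumerate}
\item[(a)] $\kappa_n\ge n/\log n$;
\item[(b)] $\gamma>\gamma_c$, each $P^{(j)}$ satisfies (\ref{subP}), and $\kappa_n\ge2\phi(d+3)K_{\max}\log n$.
\end{enumerate}
Then $\prob(\widehat K_n=K^*)\to1$ and $\widehat t_j-t_j^*=O_P(1)$ for $j=1,\dots,K^*-1$.
\end{thm}

Write $n_j^*=|T_j^*|$, and let $\Sigma_j$ be the matrix $\Sigma$ of regime $j$.

\begin{thm}\label{th2}
Under the assumptions of Theorem \ref{th1}, $\widehat\theta_j-\theta_j^*=O_P(n^{-1/2}+n^{1-\gamma-\rho})$ for every $j\le K^*$ and every $\rho<1/(2+s)$. If $\gamma>\gamma_c$, then
\[\sqrt{n_j^*}\,(\widehat\theta_j-\theta_j^*)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_j).\]
\end{thm}

The next theorem shows that these exponents are sharp, even when it is known that there is no break. Call $\cQ$ \emph{nondegenerate} if $\cI$ is compact and, for some integer $b$ and some $p_0>0$, every $P_\lambda$ with $P\in\cQ$ is carried by $\{0,\dots,b\}$ and gives mass at least $p_0$ to each of these points.

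\begin{thm}\label{th3}
Let $\cQ$ be a nondegenerate class of ordered families with $s>0$, and let $\gamma>1$. There is a function $f$ satisfying \textbf{A}$(\gamma)$ with $\Theta=[-1/2,1/2]$, such that $[-1/4,1/4]\times\cQ\subset\mathcal R$ for some $c_0>0$, and such that for every $\rho>1/(2+s)$,
\[\limsup_{n\to\infty}\ \inf_{\bar\theta_n}\ \sup_{|\theta^*|\le1/4,\ P\in\cQ}\ \mu_{\theta^*,P}\big(|\bar\theta_n-\theta^*|\ge n^{1-\gamma-\rho}\big)\ge\frac12 .\]
The infimum is over all estimators based on $Y_1,\dots,Y_n$.
\end{thm}

For a nondegenerate class, uniform root-$n$ estimation is therefore possible for every $f$ if $\gamma>\gamma_c$, and impossible for some $f$ if $1<\gamma<\gamma_c$. In the second case the worst-case minimax rate has exponent exactly $\gamma-1+1/(2+s)$.

\begin{rmrk}\rm
The boundary case $\gamma=\gamma_c$ is not decided. Theorem \ref{th3} concerns a least favourable $f$, and particular functions can be easier (Section 4.3). Compared with \cite{DK}, we assume the ordering, one more derivative and more moments. The net in (\ref{md}) can be exponentially large, so we make no claim of computational efficiency.
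\end{rmrk}

\section{Some examples}
\subsection{Arbitrary ordered distributions}
Let $\cQ_B$ be the class of all ordered families such that $\sum_yy^4P_\lambda(\{y\})\le B(1+\lambda)^4$ on $\cI$.

\begin{prop}\label{entropy}
For every $\cI$ and $B$, the class $\cQ_B$ has $s\le1$. If $\cI=[3/4,5/4]$ and $B\ge2$, it contains a nondegenerate class with $s=1$.
\end{prop}

So the conclusions for $\gamma>\gamma_c$ hold in $\cQ_B$ whenever $\gamma>7/6$. For $1<\gamma<7/6$ we obtain the rate $n^{2/3-\gamma+o(1)}$. This exponent cannot be improved, even for counts with values in $\{0,1,2\}$.

\subsection{Smooth and parametric classes}
On $\cI=[3/4,5/4]$, a 1-Lipschitz function $v$ with $|v|\le1/8$ defines an ordered family on $\{0,1,2\}$ by
\begin{equation}\label{three}
P^v_\lambda(\{0\})=\frac{3/2-\lambda-v(\lambda)}2,\qquad P^v_\lambda(\{1\})=\frac12+v(\lambda),\qquad P^v_\lambda(\{2\})=\frac{\lambda-1/2-v(\lambda)}2 .
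\end{equation}
These masses are at least $1/16$, and $W(P^v_\lambda,P^{v'}_\lambda)=|v(\lambda)-v'(\lambda)|$. If $v$ is further restricted to a H\"older ball of order $\beta\ge1$, then $s=1/\beta$ by \cite{KT}, and
\[\gamma_c=1+\frac1{4\beta+2}.\]
Every value in $(1,7/6]$ is thus a critical exponent. If $\cQ$ is a H\"older image of a bounded subset of a Euclidean space, then $s=0$ and $\gamma_c=1$.

\subsection{INARCH$(\infty)$ models}
If $f$ is affine in $y$, then $\check f_t$ fills the past with the stationary mean under $\vartheta_m$, which does not depend on $Q^m$. Step (\ref{md}) can be skipped, and the estimator is the same as for the class $\{P\}$. Proposition \ref{prop} and Theorems \ref{th1} and \ref{th2} then hold with $s=0$, whatever the ordered families.

\section{Proofs of the main results}
The positive constants $C$ and $\eta$ may change from line to line, and $\eta<1$. In Sections 5.1--5.3 we may assume $\gamma<3/2$. Indeed, if $\gamma\ge3/2$, the assumptions also hold for an exponent between $\max(\gamma_c,9/8)$ and $3/2$, and this gives the same conclusions.

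\subsection{Proof of Proposition \ref{prop}}
Constants are uniform over $\mathcal R$. The letter $M$ denotes random variables that do not depend on $m,n,t$ and are bounded in probability uniformly over $\mathcal R$. If $\E|\xi_m|\le C2^{-m\rho'}$ for some $\rho'>\rho$, then $|\xi_m|\le M2^{-m\rho}$, since $\sum_m2^{m\rho}|\xi_m|$ has bounded mean.

\medskip
\noindent\textbf{Coupling.} We use the quantile construction of \cite{DL,AkF} and the contraction argument of \cite{DW}. Let $(U_t)$ be i.i.d.\ uniform on $(0,1)$, let $\cU_t=\sigma(U_u,u\le t)$, and put $q_P(\lambda,u)=\#\{y\ge0:u<G_P(\lambda,y)\}$. Then $q_P(\lambda,U_0)\sim P_\lambda$ and
\[\E|q_P(\lambda,U_0)-q_Q(\mu,U_0)|=W(P_\lambda,Q_\mu).\]
By (\ref{iso}), the equation $Y_t=q_P(f(Y_{t-1},\dots;\theta),U_t)$ defines an $\bar\alpha$-contraction in $L^1$ on the integrable count processes of the form $Y_t=h(U_t,U_{t-1},\dots)$. Its fixed point is stationary and ergodic, with mean at most $\|f(0;\cdot)\|_\Theta/(1-\bar\alpha)$. Any integrable stationary solution of (\ref{model}) solves this equation once $U_t$ is drawn uniformly on $\{u:q_P(\lambda_t,u)=Y_t\}$. The same contraction then shows that it equals the fixed point. We work with this representation.

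Let $Y$ and $X$ be driven by the same $(U_t)$, with mean functions $F$ and $\widetilde F$ having coefficients $(\alpha_k)$, and ordered families $P$ and $Q$. The triangle inequality and (\ref{iso}) give
\begin{equation}\label{compare}
(1-\bar\alpha)\,\E|X_0-Y_0|\le\E|(\widetilde F-F)(Y_{-1},Y_{-2},\dots)|+\int W(Q_x,P_x)\,\pi(dx),
\end{equation}
where $\pi$ is the law of $\lambda_0=F(Y_{-1},Y_{-2},\dots)$.

\medskip
\noindent\textbf{Basic bounds.} Put $V_t=1+Y_t+\sum_{k\ge1}k^{-\gamma}Y_{t-k}$ and $\Gamma_t=\sum_{k\ge t}k^{-\gamma}(1+Y_{t-k})$. Their $L^p$ norms are at most $C$ and $Ct^{1-\gamma}$. The maximal ergodic inequality gives $\sum_{t\le n}V_t^2\le Mn$. The derivatives of order $0$ to $3$ of $f_t$ and $\check f_t$ are bounded by $CV_t$ and differ by at most $C\Gamma_t$. Both functions are at least $\underline c$, so
\begin{equation}\label{crude}
\|\partial^i\check\ell_t-\partial^i\ell_t\|_\Theta\le CV_t^{i+1}\Gamma_t,\qquad i=0,1,2.
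\end{equation}
For martingale differences $\Delta_u$ in $\R^q$, we use Nemirovski's inequality
\begin{equation}\label{nem}
\E\Big\|\sum_u\Delta_u\Big\|_\infty^2\le C\log(2q)\sum_u\E\|\Delta_u\|_\infty^2 .
\end{equation}
It follows by iterating $\|x+h\|_r^2\le\|x\|_r^2+\langle\nabla\|x\|_r^2,h\rangle+(r-1)\|h\|_r^2$ with $r=2+\log q$; see \cite{DGVW}.

We need three lemmas, which are proved at the end of this subsection.

\begin{lem}\label{lem1}
Let $g$ take values in $\R^q$ and satisfy $\|g(y)-g(y')\|_\infty\le\sum_{u\in\Z}c_u|y_u-y_u'|$ with $\sum c_u<\infty$. Then $g(Y)-\E g(Y)$ is a sum of $(\cU_u)$-martingale differences with $\|\Delta_u\|_\infty\le\tilde c_u(Y_u+\lambda_u)$. The sequence $\tilde c$ depends on $g$ only through $c$, and $\sum\tilde c_u^2\le C\sum c_u^2$. In particular,
\[\E\|g(Y)-\E g(Y)\|_\infty^2\le C\log(2q)\sum_uc_u^2 .\]
\end{lem}

\begin{lem}\label{lem2}
For $i=0,2$, $\E\|n^{-1}\sum_{t\le n}\partial^i\ell_t-\partial^iL\|_\Theta\le Cn^{-\eta}$. The same holds for $\check\ell_t$.
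\end{lem}

For deterministic $y$, define
\[\bar f_t(y)=\E f(y_{t-1},\dots,y_1,Y_0,Y_{-1},\dots;\theta^*),\qquad g_t(y)=f(y_{t-1},\dots,y_1,Y_0,Y_{-1},\dots;\theta^*)-\bar f_t(y).\]
Then $\delta_t=g_t(Y)$ is the error left after averaging over the \emph{true} law of the past.

\begin{lem}\label{lem3}
For all $m$, $\sum_{t\in E_m}\delta_t^2\le M2^{-\eta m}$.
\end{lem}

Now put
\[e_m=\|\vartheta_m-\theta^*\|,\qquad D_m=e_m+\int W(Q^m_x,P_x)\,\pi(dx),\qquad D_m^*=\max_{l\le m}2^{l\rho}D_l,\qquad D^*_{-1}=0.\]
Note that $D_m\le C$. We shall show that $D_m^*\le M$.

\medskip
\noindent\textbf{(1.) The error due to the past.} By (\ref{compare}), for $t\in E_m$,
\begin{equation}\label{fill}
|\lambda_t-\check f_t(\theta^*)|\le|\delta_t|+C2^{m(1-\gamma)}D_m .
\end{equation}
Apply the Cauchy--Schwarz inequality and Lemma \ref{lem3} on each block. Since $2-\gamma-\rho>0$,
\begin{equation}\label{Am}
A_m:=\sum_{t<2^m}|\lambda_t-\check f_t(\theta^*)|V_t\le M\big(2^{m(1-\eta)/2}+2^{m(2-\gamma-\rho)}D^*_{m-1}\big).
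\end{equation}

\noindent\textbf{(2.) The error in $\theta$.} With $\check w_t=\partial\check f_t(\theta^*)/\check f_t(\theta^*)$, the score at $\theta^*$ is $S_n'+S_n''$, where
\[S_n'=\sum_{t\le n}(Y_t-\lambda_t)\check w_t,\qquad S_n''=\sum_{t\le n}(\lambda_t-\check f_t(\theta^*))\check w_t .\]
The first sum is a martingale with $\E\|S_n'\|^2\le Cn$. The second satisfies $\|S_n''\|\le CA_m$ for $n<2^m$.

By (\textbf{A3}), $J\ge2c_0\mathrm{Id}$, and $c_0\|\check\theta_n-\theta^*\|^2\le2\|n^{-1}\sum_{t\le n}\check\ell_t-L\|_\Theta$. Moreover $\partial^2L$ is Lipschitz. So, by Lemma \ref{lem2} and (\textbf{A1}), outside an event of probability $Cn^{-\eta}$ the maximizer is interior and Taylor's formula gives
\begin{equation}\label{lin}
\check\theta_n-\theta^*=J_n^{-1}(S_n'+S_n'')/n,\qquad J_n\ge c_0\mathrm{Id},\qquad J_n=J+o_P(1).
\end{equation}
The exceptional probabilities are summable along $n=2^m-1$, and $\Theta$ is bounded. As $\rho<1/2$, we obtain for all $m$
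\begin{equation}\label{em}
2^{m\rho}e_m\le M\big(1+2^{m(1-\gamma)}D^*_{m-1}\big).
\end{equation}

\noindent\textbf{(3.) The error in $P$.} Let $m\ge1$, $N=2^m-1$ and $\varepsilon=N^{-1/(2+s)}$. Choose $P^0\in\mathcal N_m$ within $\varepsilon$ of $P$. Taking $\sigma=\operatorname{sign}(G_{Q^m}-G_{P^0})$ in (\ref{md}) gives
\[\frac1N\sum_{t\le N}W(Q^m_{\check\lambda_t},P^0_{\check\lambda_t})\le\mathcal D_m(Q^m)+\mathcal D_m(P^0)\le2\mathcal D_m(P^0).\]
Let $\xi_m$ be the right side of (\ref{md}) with $G_P(\lambda_t,y)$ in place of $G_Q(\check\lambda_t,y)$. By (\ref{iso}),
\[\mathcal D_m(P^0)\le\xi_m+\frac1N\sum_{t\le N}\big(|\check\lambda_t-\lambda_t|+C\varepsilon V_t^2\big).\]
The sums in $\xi_m$ are martingales with increments bounded by $Y_t+\lambda_t$. Put also
\[\xi_m'=\max_{Q\in\mathcal N_m}\Big|\frac1N\sum_{t\le N}W(Q_{\lambda_t},P_{\lambda_t})-\int W(Q_x,P_x)\,\pi(dx)\Big| .\]
The maps $x\mapsto W(Q_x,P_x)$ are 2-Lipschitz. Hence Lemma \ref{lem1} applies to $\xi_m'$ with $c_u\le2/N$ and $\sum c_u\le2$. Together with (\ref{nem}), this gives
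\[\E(\xi_m+\xi_m')\le C\sqrt{(1+H(\varepsilon))/N}\le N^{-1/(2+s)+o(1)}.\]
Combining these bounds,
\[\int W(Q^m_x,P_x)\,\pi(dx)\le M2^{-m\rho}+\frac CN\sum_{t\le N}|\check\lambda_t-\lambda_t|
\le M2^{-m\rho}+M2^{-m}\Big(A_m+\sum_{l<m}2^le_l\Big).\]
With (\ref{Am}) and (\ref{em}), it follows that
\[2^{m\rho}D_m\le M\big(1+2^{m(1-\gamma)}D^*_{m-1}\big).\]

\noindent\textbf{(4.) Conclusion.} For this last $M$, let $m_1$ be the first index with $M2^{m_1(1-\gamma)}\le1/2$. It is bounded in probability because $\gamma>1$. By induction, $D_m^*\le\max(2M,C2^{m_1\rho})$ for all $m$. So $D_m^*\le M$, and (\ref{Am}) yields
\[\|S_n''\|\le M(n^{(1-\eta)/2}+n^{2-\gamma-\rho}).\]
Next, $\|\check w_t-w_t\|\le CV_t\min(1,\Gamma_t)$. Since $p>4$, H\"older's inequality gives
\[\E\Big\|S_n'-\sum_{t\le n}(Y_t-\lambda_t)w_t\Big\|^2\le C\sum_{t\le n}\E[V_t^4\min(1,\Gamma_t)^2]=o(n).\]
Now (\ref{lin}) proves (\ref{expansion}).

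If $\gamma>\gamma_c$, choose $\rho$ with $\gamma+\rho>3/2$. Normality follows from the central limit theorem for stationary ergodic martingale differences. By (\ref{fill}), the series in (\ref{l2}) is at most $M\sum_m(2^{-\eta m}+2^{m(3-2\gamma-2\rho)})$, which is finite. \fin

\noindent\textbf{Proof of Lemma \ref{lem1}.} We use the coupling of Wu \cite{Wu}. Let $\psi_0=1$ and $\psi_j=\sum_{k=1}^j\alpha_k\psi_{j-k}$, so that $\sum\psi_j=(1-\bar\alpha)^{-1}$. Let $Y^{(u)}$ be obtained by replacing $U_u$ with an independent copy. It agrees with $Y$ before time $u$. By (\ref{iso}) and induction on $t\ge u$,
\[\E\big[|Y_t-Y_t^{(u)}|\mid\cU_u\big]\le\psi_{t-u}(Y_u+\lambda_u).\]
The martingale differences of $g(Y)$ are $\Delta_u=\E[g(Y)-g(Y^{(u)})\mid\cU_u]$. So we may take $\tilde c_u=\sum_{t\ge u}c_t\psi_{t-u}$. Young's inequality and (\ref{nem}) finish the proof. \fin

\noindent\textbf{Proof of Lemma \ref{lem2}.} For fixed $\theta$, $\partial^i\ell_t(\theta)$ is a function of $(Y_t,f_t,\partial f_t,\partial^2f_t)$. Clip each coordinate at $\pm R$, with $R\ge\max(1,\underline c)$. This changes the function by at most $CV_t^3\ind_{CV_t>R}$, whose mean is at most $C/R$. The clipped function is $CR^3$-Lipschitz. By Lemma \ref{lem1}, the mean error at $\theta$ is therefore at most $C(R^3n^{-1/2}+1/R)$, which can be made $Cn^{-1/8}$.

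Since $\|\partial^{i+1}\ell_t\|_\Theta\le CV_t^4$, a net of mesh $r$ in $\Theta$ bounds the mean uniform error by $C(r^{-d}n^{-1/8}+r)$. Optimize in $r$, and use (\ref{crude}) for $\check\ell_t$. \fin

\noindent\textbf{Proof of Lemma \ref{lem3}.} Lemma \ref{lem1} gives $\E g_t(y)^2\le Ct^{1-2\gamma}$ for fixed $y$. The difficulty is that $Y_1,\dots,Y_{t-1}$ depend on the hidden past. We compare them with a sequence that does not.

Let $N=2^m$ and $R=\lceil N^\kappa\rceil$, where $1/p<\kappa<2\gamma-2$. For $t\ge1$, define
\[\bar Y_t=\min\{R,\,q_P(\bar f_t(\bar Y),U_t)\},\qquad Z_t=|Y_t-\bar Y_t|\,\ind_{\{Y_1,\dots,Y_t\le R\}},\qquad b_t=|g_t(\bar Y)|,\]
and $\zeta_t=Z_t-\E[Z_t\mid\cU_{t-1}]$. Extend $Z,b,\zeta$ by zero to $t\le0$. The sequence $\bar Y$ is independent of $\cU_0$, so $\E b_t^2\le Ct^{1-2\gamma}$. By (\ref{iso}), $\E[Z_t\mid\cU_{t-1}]\le(\alpha*Z)_t+b_t$, where $*$ is convolution. Hence
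\begin{equation}\label{Z}
Z\le\psi*(b+\zeta),\qquad\sum_{t<2N}\E Z_t\le CN^{3/2-\gamma},\qquad\E\zeta_t^2\le R\,\E Z_t .
\end{equation}

For $t\in E_m$, let $y^{(t)}$ agree with $Y$ at the lags $k\le\sqrt N$ and with $\bar Y$ at the other lags $k<t$. Put $\beta_k=\alpha_k\ind_{k>\sqrt N}$. With probability at least $1-CN^{1-\kappa p}$, none of $Y_1,\dots,Y_{2N}$ exceeds $R$. On this event,
\[|\delta_t|\le|g_t(y^{(t)})|+2(\beta*Z)_t .\]
For the second term, (\ref{Z}), Young's inequality and the orthogonality of the $\zeta_t$ give
\[\E\sum_{t<2N}(\beta*Z)_t^2\le C\|\beta\|_1^2\sum_t\E b_t^2+C\|\beta\|_2^2\sum_{t<2N}\E\zeta_t^2\le C(N^{1-\gamma}+RN^{2-2\gamma})\le CN^{-\eta}.\]

For the first term we use Theorem 2.1 of Bercu and Touati \cite{BeT}: a square integrable martingale $X$ started at zero satisfies $\prob(|X_k|\ge x,\ [X]_k+\langle X\rangle_k\le v)\le2e^{-x^2/(2v)}$. The bound passes to $L^2$ limits. All the $g_t(y)$ with $t\in E_m$ admit the same coefficients $c_u=C(N-u)^{-\gamma}\ind_{u\le0}$. By Lemma \ref{lem1}, a single variable $\mathcal V$ bounds $[X]+\langle X\rangle$ for all of them, and $\E\mathcal V\le CN^{1-2\gamma}$.

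At most $(4N)^h$ vectors $y\in\N_0^{t-1}$ lie at $\ell^1$ distance $h$ from $(\bar Y_1,\dots,\bar Y_{t-1})$. Condition on $\bar Y$, take $v=m^2N^{1-2\gamma}$ and $x^2=m^2(1+h)v$, and sum over $t$, $h$ and $y$. With probability at least $1-C/m^2$, we get $g_t(y)^2\le m^4(1+h)N^{1-2\gamma}$ for all of them. On both events,
\[\sum_{t\in E_m}g_t(y^{(t)})^2\le m^4N^{1-2\gamma}\Big(N+\sqrt N\sum_{t<2N}Z_t\Big).\]
By (\ref{Z}), the right side has mean at most $Cm^4N^{2-2\gamma}$.

Markov's inequality now gives $\prob(\sum_{t\in E_m}\delta_t^2>2^{-\eta m})\le C/m^2$ for a smaller $\eta$. These probabilities are summable, and each block sum has bounded mean for fixed $m$. The lemma follows. \fin

\subsection{Proof of Theorem \ref{th1}}
Let $\ell_{t,j}$ and $L^{(j)}$ refer to regime $j$. Define $V_t$ from $Y_t^+=\sum_jY_{t,j}$, and put $\Gamma_t(i)=\sum_{k\ge i}k^{-\gamma}(1+Y^+_{t-k})$.

\medskip
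\noindent\textbf{(1.) No break is missed.} Let $T$ start at $u+1$ and let $t\in T\cap T_j^*$. As in (\ref{crude}), the summand of $\check L(T,\cdot)$ at time $t$ differs from $\ell_{t,j}$ by at most $CV_t\Gamma_t(i)$, where $i=t-\max(u,t^*_{j-1})$. At most $K^*\sqrt n$ terms have $i<\sqrt n$. They contribute at most $Cn^{1/4}(\sum_{t\le n}V_t^4)^{1/2}=O_P(n^{3/4})$. The others contribute at most $C\sum_{t\le n}V_t\Gamma_t(\sqrt n)=O_P(n^{(3-\gamma)/2})$.

Next cut each $T_j^*$ into blocks of length $\lceil\sqrt n\rceil$ and apply Lemma \ref{lem2} to each block. Incomplete blocks again contribute $O_P(n^{3/4})$. Thus
\[\max_T\Big\|\check L(T,\cdot)-\sum_j|T\cap T_j^*|\,L^{(j)}\Big\|_\Theta=O_P(n^{1-\eta}).\]
Comparing the minimizer with the true configuration and using (\textbf{A3}), we get
\begin{equation}\label{basic}
2c_0\sum_{k,j}|\widetilde T_k\cap T_j^*|\,\|\widetilde\theta_k-\theta_j^*\|^2+\kappa_n(\widehat K_n-K^*)\le O_P(n^{1-\eta}).
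\end{equation}
So the double sum is $o_P(n)$. A segment that contains $\varepsilon n$ points on each side of $t_j^*$ adds at least $\varepsilon n\|\theta_j^*-\theta^*_{j+1}\|^2/2$ to it. Hence each true break is within $o_P(n)$ of an estimated one, and $\prob(\widehat K_n\ge K^*)\to1$. On $\{\widehat K_n=K^*\}$ we also have $\widetilde\theta_j=\theta_j^*+o_P(1)$.

\medskip
\noindent\textbf{(2.) No break is added.} In case (a), this follows from (\ref{basic}). In case (b), write $\ell_t^*=\ell_{t,j}(\theta_j^*)$ for $t\in T_j^*$. If $\widehat K_n>K^*$, then
\begin{equation}\label{over}
\kappa_n\le2K_{\max}\max_{T,\theta}\Big(\check L(T,\theta)-\sum_{t\in T}\ell_t^*\Big)_++2\sum_j\Big(\sum_{t\in T_j^*}\ell_t^*-\check L(T_j^*,\theta_j^*)\Big).
\end{equation}
Fix $\theta$ and the left end of $T$. The fitted means $\mu_t$ are predictable. By (\ref{subP}) with $z=(\mu_t/\lambda_t)^{1/\phi}$, the variable $\exp\{(\check L(T,\theta)-\sum_T\ell_t^*)/\phi\}$ is a supermartingale in the right end of $T$. Apply the maximal inequality to the $n$ left ends and to the $Cn^d$ points of a net of mesh $1/n$ in $\Theta$. The discretization error is at most $Cn^{-1}\sum_{t\le n}V_t^2$. So the maximum in (\ref{over}) is at most $\phi(d+2)\log n+O_P(1)$.

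For $T=T_j^*$ and $\theta=\theta_j^*$, the last bracket in (\ref{over}) equals
\[\sum_t(Y_t-\lambda_t)\log\frac{\lambda_t}{\mu_t}+\sum_t\Big(\lambda_t\log\frac{\lambda_t}{\mu_t}-\lambda_t+\mu_t\Big).\]
The second sum is at most $\sum_t(\lambda_t-\mu_t)^2/\underline c$. Condition (\ref{subP}) implies that $P_\lambda$ has variance at most $\phi\lambda$, and $\lambda\log^2(\lambda/\mu)\le(\lambda-\mu)^2/\mu$. So the first sum is a martingale with predictable variation at most $\phi\sum_t(\lambda_t-\mu_t)^2/\underline c$. By stationarity and (\ref{l2}), both sums are $O_P(1)$. Hence the probability of (\ref{over}) tends to zero.

\medskip
\noindent\textbf{(3.) The dates.} With probability tending to one, the search range for $\widehat t_j$ contains $t_j^*$ and lies in $[t_j^*-\frac34n_j^*,\,t_j^*+\frac34n^*_{j+1}]$. Consider the averages of $\check\ell_t$ over the $i$ instants after $t_j^*$, and over the $i$ instants up to $t_j^*$, for $i\ge i_0$ within this range.

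On $T_j^*$ we have $\E\|\check\ell_t-\ell_{t,j}\|_\Theta\le C(t-t^*_{j-1})^{1-\gamma}$. Replacing $\check\ell_t$ by its stationary version therefore changes all these averages by at most a variable of mean
\[C\sum_{i\ge1}\frac{i^{1-\gamma}}{\max(i,i_0)}+Cn^{1-\gamma}\log n .\]
Now apply the uniform ergodic theorem forwards and backwards. The averages are close to $L^{(j+1)}$ and $L^{(j)}$ respectively, uniformly in $i$ and $\theta$, with probability tending to one as $n\to\infty$ and then $i_0\to\infty$. By (\textbf{A3}) and the consistency of $\widetilde\theta_j$ and $\widetilde\theta_{j+1}$, the objective at $t_j^*\pm i$ is then strictly smaller than at $t_j^*$. So $|\widehat t_j-t_j^*|<i_0$. \fin

\subsection{Proof of Theorem \ref{th2}}
By Theorem \ref{th1}, outside an event of arbitrarily small probability, $(\widehat t_{j-1}-t^*_{j-1},\widehat t_j-t_j^*)$ lies in a fixed finite set. For large $n$, each element of this set corresponds to a deterministic segment $T\subset T_j^*$ with $|T_j^*\setminus T|=O(\log n)$. Proposition \ref{prop} applies to each $\check\theta(T)$. The sum in (\ref{expansion}) changes by $O_P(\log n)$ when $T$ is replaced by $T_j^*$. Hence (\ref{expansion}) holds for $\widehat\theta_j$, with the average taken over $T_j^*$. Both claims follow. \fin

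\subsection{Proof of Theorem \ref{th3}}
The idea is to let $f$ identify $P$ from a long stretch of its own past, and shift $\theta$ by one bit of information about $P$. A slightly shorter sample cannot recover this bit. It is known that a Lipschitz functional can be nearly as hard to estimate as the whole function \cite{LNS}. To obtain this for an arbitrary class, we choose the bit at random, as in the leftover hash lemma \cite{ILL}.

A set $\mathcal G\subset[0,1]^X$ \emph{$\delta$-shatters} $x_1,\dots,x_L\in X$ if there are numbers $z_j$ such that, for each $\omega\in\{\pm1\}^L$, some $G\in\mathcal G$ satisfies $\omega_j(G(x_j)-z_j)\ge\delta$ for all $j$. We use the theorem of Alon \emph{et al.} \cite{ABCH} in the following form. If $X$ is finite, $\delta\le1/2$, and $\mathcal G$ does not $(\delta/4)$-shatter more than $L$ points, then $\mathcal G$ is covered by $\exp\{C(1+L)\log^2(2|X|/\delta)\}$ sup-norm balls of radius $\delta$.

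\medskip
\noindent\textbf{(1.) A cube inside a small ball.} Since $\cQ$ is nondegenerate, we may measure its entropy in the equivalent distance $\sup_{\lambda,y}|G_P-G_Q|$. Let $\varepsilon\to0$ along a sequence with $H(\varepsilon)=\varepsilon^{-s+o(1)}$. As $s>0$, there is $\bar\varepsilon=\varepsilon^{1-o(1)}$ with $H(\bar\varepsilon)\le H(\varepsilon)/2$. So some ball of radius $\bar\varepsilon$, with centre $P^\circ\in\cQ$, cannot be covered by fewer than $e^{H(\varepsilon)/2}$ sets of diameter $\varepsilon$. This localization is the one used in \cite{YB}.

Let $X$ be the product of $\{0,\dots,b-1\}$ with a grid of mesh $\varepsilon/4$ in $\cI$. The functions $G_P(\cdot,y)$ are 1-Lipschitz by (\ref{iso}). Hence a cover of radius $\varepsilon/4$ on $X$ gives a cover by sets of diameter at most $\varepsilon$. It follows that the ball $(\varepsilon/16)$-shatters $\varepsilon^{-s+o(1)}$ points of $X$.

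By the pigeonhole principle, we can keep $L=\varepsilon^{-s+o(1)}$ of them of the form $(x_j,y^*)$, with
\[x_1<\dots<x_L\le x_1+w,\qquad w=(\log1/\varepsilon)^{-3\gamma}.\]
Along a subsequence, $x_1$ tends to a point $x_\infty$. After discarding at most half of the points and taking a further subsequence, they all lie on the same side of $x_\infty$. We assume that they lie on the right; otherwise reverse the sign of $f-x_\infty$ below.

Let $P^\omega$ be the shattering families, and $p_j^\omega=G_{P^\omega}(x_j,y^*)$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts} gives $\Omega\subset\{\pm1\}^L$ with $|\Omega|\ge2^{L/8}$ and Hamming distances at least $L/8$. Thus
\begin{equation}\label{sep}
\sum_j|p_j^\omega-p_j^{\omega'}|\ge L\varepsilon/64\qquad\text{for distinct }\omega,\omega'\in\Omega .
\end{equation}

\noindent\textbf{(2.) The form of $f$.} Choose $0<c\le1/20$ with $[x_\infty,x_\infty+5c]\subset\cI$. We take
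\[f(y;\theta)=x_\infty+\sum_{m\ge1}g_m(y)+c\Big(\theta+\sum_{m\ge1}v_m(y)+\ind_{y_1>0}\Big)^2 .\]
Stage $m$ of the construction produces a sample size $n_m>n_{m-1}$, with $n_0=1$, and two functions $g_m,v_m$ with the following properties:
\begin{itemize}
\item they depend on finitely many of the $\min(y_k,b)$, and $g_m(0)=0$;
\item they lie between $0$ and $2^{-m}c/n_{m-1}^2$;
\item their Lipschitz coefficients are at most $2^{-m}k^{-\gamma}/(8\sum_ii^{-\gamma})$.
\end{itemize}
Then $f$ takes values in $\cI$ and satisfies \textbf{A}$(\gamma)$ with $\bar\alpha\le1/2$. On the event $\{Y_{t-1}>0\}$, of probability at least $p_0$, we have $|f_t(\theta)-f_t(\theta^*)|\ge c|\theta-\theta^*|$. As $\cI$ is compact, this gives (\textbf{A3}) uniformly. Conditions (\textbf{A1}) and (\textbf{A2}) are immediate for $|\theta^*|\le1/4$.

Fix a stage $m$. Let $g_<$ and $v_<$ be the sums over the earlier stages. They depend on the last $D\ge1$ observations only. The earlier stages stay fixed while $\varepsilon\to0$, and we finally take $\varepsilon$ so small that all $o(1)$ terms are below $1/m$.

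Put $\theta^\circ=\sqrt{(x_1-x_\infty)/c}-v_<(0)$, so that $|\theta^\circ|\le1/8$ for small $\varepsilon$, and
\[F(y)=x_\infty+g_<(y)+c\big(\theta^\circ+v_<(y)+\ind_{y_1>0}\big)^2 .\]
Call a time $t$ \emph{active} if $Y_{t-1}=\dots=Y_{t-D}=0$. At active times, $F=x_1$.

\medskip
\noindent\textbf{(3.) Steering the mean to the shattered points.} Let $r=\lceil\log^2(1/\varepsilon)\rceil$. For a map $h:\{0,\dots,b\}^r\to\{1,\dots,L\}$ with $h(0)=1$, put
\[g_m(y)=x_{h(y_1,\dots,y_r)}-x_1,\qquad F^\circ=F+g_m .\]
Since $wr^\gamma\to0$, $g_m$ has the properties required in (2.). The \emph{label} of $t$ is $h(Y_{t-1},\dots,Y_{t-r})$. At an active time with label $j$, $F^\circ=x_j$. Let $\nu_\omega$ and $\nu_\circ$ be the stationary laws with mean function $F^\circ$ and families $P^\omega$ and $P^\circ$. We claim that $h$ can be chosen so that, for all $\omega$ and $j$,
\begin{equation}\label{design}
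\nu_\omega\big(t\text{ is active with label }j\mid Y_u,\ u<t-r\big)\ge\pi_0:=p_0^D/(8L).
\end{equation}

Consider first the chain of order $D$ given by $F$ and $P^\circ$, which does not involve $h$. From any initial state, each word of length $r$ has probability at most $(1-p_0)^r$. The words ending in $D$ zeros have total probability at least $p_0^D$. Give independent uniform labels to the nonzero words. The mass of the words ending in $D$ zeros with label $j$ then has mean at least $p_0^D/(2L)$ and variance at most $(1-p_0)^r$. This variance is smaller than any power of $\varepsilon$. By Chebyshev's inequality, some $h$ makes the mass at least $p_0^D/(4L)$ for every $j$ and each of the $(b+1)^D$ initial states.

The transition probabilities of $\nu_\omega$ differ from those of this chain by at most $2(w+\bar\varepsilon)$, and all are at least $p_0$. Since $r(w+\bar\varepsilon)\to0$, the probability of a word changes by a factor of at most 2. This proves (\ref{design}).

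\medskip
\noindent\textbf{(4.) A bit that the sample does not reveal.} Put $n=n_m=\lfloor L/(r\bar\varepsilon^2)\rfloor=\varepsilon^{-2-s+o(1)}$. Both $\nu_\omega$ and $\nu_\circ$ are Markov of order $r$, with the same mean function. Bounding each conditional divergence by the $\chi^2$ distance, the Kullback--Leibler divergence between their laws for $Y_1,\dots,Y_n$ is at most
\[r\log(1/p_0)+Cn\bar\varepsilon^2=o(L).\]
Let $\omega$ be uniform on $\Omega$, and let $\Pi$ be its posterior given $Y_1,\dots,Y_n$. Fano's inequality gives $\E\max_\omega\Pi(\omega)\to0$. For a uniformly random colouring $\chi:\Omega\to\{0,1\}$,
\[\E_\chi\Big|\sum_\omega\Pi(\omega)(2\chi(\omega)-1)\Big|\le\Big(\sum_\omega\Pi(\omega)^2\Big)^{1/2}\le\big(\max_\omega\Pi(\omega)\big)^{1/2}.\]
So there is a fixed $\chi$ for which every guess of $\chi(\omega)$ from $Y_1,\dots,Y_n$ is wrong with probability at least $1/2-o(1)$.

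\medskip
\noindent\textbf{(5.) A longer past does reveal it.} Put $a=\pi_0L\varepsilon/(384r)=\varepsilon^{1+o(1)}$. Let $N$ be the least multiple of $r$ above $4L/a^2$, so that $N=\varepsilon^{-2-s+o(1)}$. Let $\mathcal A_j$ be the set of active times with label $j$ among the last $N$ instants. Define
\[\Psi_\omega=\frac1N\sum_{j=1}^L\Big|\sum_{t\in\mathcal A_j}\big(\ind_{Y_t>y^*}-p_j^\omega\big)\Big|,\qquad
\Phi=\max_{\omega\in\Omega}\ \chi(\omega)\min\{1,(2-\Psi_\omega/a)_+\}.\]
These are functions of the last $N+r\le2N$ observations.

Under $\nu_\omega$, $N\Psi_\omega$ is the maximum of $2^L$ martingales with increments bounded by 1. Azuma's inequality gives $\nu_\omega(\Psi_\omega>a)\le2^Le^{-Na^2/2}\le e^{-L}$. By (\ref{design}) at every $r$th instant, $|\mathcal A_j|$ stochastically dominates a binomial variable with parameters $N/r$ and $\pi_0$. So all the $|\mathcal A_j|$ are at least $N\pi_0/(2r)$, except with probability $Le^{-N\pi_0/(8r)}$. In that case (\ref{sep}) gives $\Psi_\omega+\Psi_{\omega'}\ge3a$ for all $\omega'\ne\omega$. Both exceptional probabilities are smaller than any power of $\varepsilon$. Therefore
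\begin{equation}\label{decode}
\nu_\omega\big(\Phi\ne\chi(\omega)\big)\le n^{-2}.
\end{equation}

Changing one observation affects at most $r+1$ instants. It changes each $\Psi_\omega$ by at most $4r/N$, and $\Phi$ by at most $4r/(aN)$. Put
\[v_m=\Delta\,\Phi,\qquad\Delta=aN^{1-\gamma}/r^2=n^{1-\gamma-1/(2+s)+o(1)} .\]
The coefficients of $v_m$ are at most $4N^{-\gamma}/r$ and vanish beyond lag $2N$. So $v_m$ has the properties required in (2.). This completes stage $m$.

\medskip
\noindent\textbf{(6.) Conclusion.} Put $\theta_\omega=\theta^\circ-\Delta\chi(\omega)\in[-1/4,1/4]$. When $\Phi=\chi(\omega)$, the function $f(\cdot\,;\theta_\omega)$ differs from $F^\circ$ only through the later stages, hence by at most $Cn^{-2}$. By (\ref{decode}) and (\ref{compare}), $\mu_{\theta_\omega,P^\omega}$ and $\nu_\omega$ can be coupled with $\E|X_t-Y_t|\le Cn^{-2}$. Their laws for $n$ consecutive counts are therefore within $C/n$ in total variation.

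An estimator with $|\bar\theta_n-\theta_\omega|<\Delta/2$ determines $\chi(\omega)$. By (4.), every estimator satisfies
\[\max_{\omega\in\Omega}\mu_{\theta_\omega,P^\omega}\big(|\bar\theta_n-\theta_\omega|\ge\Delta/2\big)\ge1/2-o(1).\]
If $\rho>1/(2+s)$, then $\Delta/2\ge n_m^{1-\gamma-\rho}$ for large $m$. \fin

\subsection{Proof of Proposition \ref{entropy}}
The families (\ref{three}) prove the second claim. For the first, note that $W(P_\lambda,Q_\lambda)\le2\lambda\le\varepsilon(1+\lambda)^2$ when $1+\lambda\ge2/\varepsilon$. Split the remaining values into $O(\log1/\varepsilon)$ ranges $R\le1+\lambda<2R$, and place a grid of mesh $\varepsilon$ in each.

On such a range, $G_P(\lambda,y)\le C(1+y/R)^{-4}$. Round $G_P(\lambda,y)$ down to a multiple of $\varepsilon R(1+y/R)^{-2}$. Summed over $y$, the rounding error is at most $2\varepsilon R^2$, and the number of attainable nonzero levels is at most $C/\varepsilon$. By the ordering, the rounded functions on the grid are determined by the first grid point, if any, at which each level is reached. There are at most $C/\varepsilon^2$ choices for each level.

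By (\ref{iso}), two families with the same description on every range are at distance at most $4\varepsilon$. Hence $H(4\varepsilon)\le C\varepsilon^{-1}\log^2(1/\varepsilon)$. \fin

\end{document}
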